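# Order-of-Magnitude Prediction with a Real ε: Deterministic Polynomial Time for Monotone Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The kappa calculus treats ε as an infinitesimal. When ε is a real number, its predictions can fail as soon as a network has about 1/ε nodes. We show that order-of-magnitude prediction nevertheless remains tractable in monotone networks.

For every fixed γ in (0, 1/2], a deterministic polynomial-time algorithm brackets the prior probability of each node of a binary monotone Bayesian network of size $n$, whatever its depth and its undirected cycles. Up to an inverse-polynomial additive error, the bracket is no wider than the effect of changing each table entry $p$ by a factor $p^{-\gamma}(\log n)^{O(1)}$. For fault networks, a single forward pass gives an upper bound of this kind that stays valid for dependent faults. The same pass gives sound, though not always tight, bounds in arbitrary networks.

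The running time is $n^{O(1/\gamma)}$. For the associated decision problem on fault networks, we prove that making the constant in this exponent arbitrarily small is equivalent to a derandomization of general circuits that would imply NEXP ⊄ P/poly.

## 1 Introduction

Order-of-magnitude probabilities (OMPs) replace a probability close to $\epsilon^k$ by the rank $k$ [23]. One reason for giving up numerical precision in this way was the prospect of faster inference. Goldszmidt [10] made that prospect concrete with *Predict*, a forward pass that finds plausible values in polynomial time regardless of undirected cycles.

*Predict* is sound in the limit $\epsilon\to0$. Goldszmidt observed that for a real ε a long chain or a wide conjunction defeats it, because many unlikely exceptions add up to a likely one. He left open the consequences of a real ε, and also how far cycles can be disregarded outside the limit. The first question had been examined experimentally in [7, 13].

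The usual remedies do not give guaranteed bounds in polynomial time. Bounded conditioning [14] and Poole's search [19] enumerate cases until most of the probability mass is covered. With $n$ independent exceptions of probability $\epsilon\le1/2$, however, no world has mass above $e^{-\epsilon n}$. Simulation is fast, but it is right only with high probability. The deterministic algorithm of Dagum and Luby [6] takes time $2^{(\log n)^{O(d)}}$ at depth $d$. Qualitative influences [25] yield anytime bounds [16], with no polynomial guarantee on their accuracy.

In this paper we prove three main results.

1. **A forward pass for real ε.** For fault networks, a procedure called *Explain* computes an upper bound that holds for dependent faults as well as independent ones. The bound is tight up to a small change in the ranks of the faults and a nearly logarithmic factor in their probabilities (Theorem 4). It also gives *Predict* a sound numerical counterpart on every network (Corollary 1).

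2. **Two-sided bounds for all binary monotone networks.** We compute guaranteed bounds in time $n^{O(1/\gamma)}$, tight up to a factor $p^{-\gamma}(\log n)^{O(1)}$ in each entry $p$ (Theorem 6). For bounded ranks and ε below a suitable power of $1/\log n$, this distortion is a fraction of one rank. That is less than the OMP abstraction itself discards.

3. **The price of more precision.** Achieving the exponent $c/\gamma$ for every $c>0$ is equivalent to an exponential improvement over exhaustive search in estimating the acceptance probability of general circuits (Theorem 7). In particular, a polynomial algorithm with distortion $n^{o(1)}$ would prove NEXP ⊄ P/poly.

Several ingredients come from earlier work. Propagating lists of explanations goes back to de Kleer [8]. Shortening such lists by replacing many sets with their common part is Razborov's method of approximations [20], in the robust form due to Rossman [21]. Harnik and Raz [12] and Cavalar, Kumar and Rossman [5] combine the method with limited independence to prove circuit lower bounds. Sheshadri [22] derandomizes sunflower arguments for the same purpose. Sunflowers were used for deterministic counting in DNF formulas in [17, 11], and thresholds of particular monotone functions under limited independence were studied in [3].

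What is added here is a truncation by rank that keeps the method polynomial at all probability scales, a sample space of polynomial size that is accurate on both sides, and the matching hardness result.

Section 2 fixes the definitions. Section 3 presents *Explain* and proves its soundness and completeness. Section 4 treats monotone networks. Section 5 relates precision to time, and Section 6 discusses what remains open.

## 2 Ranks, Faults, and Monotone Networks

Logarithms are to base 2. For a real $\epsilon\in(0,1)$, the *real rank* of a probability $p>0$ is $\log p/\log\epsilon$. The ε-OMP of a network [10] keeps the integer part of the real rank of each table entry.

**Definition 1 (Monotone network.)** *A Bayesian network with binary nodes is* monotone *iff, for every node $x$, the probability $P(x=1\mid\pi(x))$ is nondecreasing in each parent. Its* size *is the length of its description, with tables listed in full and entries written as fractions in binary.*

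Noisy-OR and noisy-AND networks are monotone, and a gate with many parents can be split into small ones. The chain and the conjunction of [10] are also monotone.

**Definition 2 (Closeness.)** *Let $0<\gamma<1$. A network $\mathcal N'$ is $(\gamma,L)$-*close *to $\mathcal N$ iff it has the same graph, and every table entry $p$ of $\mathcal N$ (for either value of the node) is replaced by an entry $p'$ with*
$$p^{1+\gamma}/L\;\le\;p'\;\le\;L\,p^{1-\gamma}.$$

Thus zeros are preserved, and a real rank $\kappa$ changes by at most $\gamma\kappa+\log L/\log(1/\epsilon)$.

**Definition 3 (Fault network.)** *A* fault network *is a directed acyclic graph whose roots are* faults *or constants, and whose other nodes are the AND or the OR of two parents. For a node $f$ and a set $X$ of faults, $f(X)$ is the event that $f$ is true when exactly the faults in $X$ occur.*

A fault network is thus a monotone Boolean circuit. For a vector $r$ indexed by faults, put $r(S)=\prod_{i\in S}r_i$. Let $P_r(f)$ be the probability of $f$ when the faults occur independently with *rates* $\min(1,r_i)$. Operations on vectors are coordinatewise.

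We use two elementary facts. The probability $P_r(f)$ is nondecreasing in $r$. The union of $k$ independent samples with rates $r$ is a sample of independent faults with rates at most $kr$.

## 3 Predicting with Explanations

Fix a bound $s\ge2$ on the number of nodes, an error $\delta\in(0,1/2]$, and a rational $\gamma>0$. Set
$$t=\left\lceil\frac{\log(4s/\delta)}{\gamma}\right\rceil,\qquad \tau=2^{-t},\qquad \eta=\frac{\tau^2\delta}{4s}. \tag{1}$$
Then $s\tau^\gamma\le\delta/4$.

Each fault has a weight $q_i\in(0,1/2]$. The procedure attaches to each node a list $\mathcal E$ of sets of faults, called *explanations*. For a set $K$ of faults, define
$$W(K)=\sum_{S\in\mathcal E,\ S\supseteq K}q(S\setminus K).$$
This is the expected number of explanations that complete $K$ when faults occur at rates $q$. When it exceeds one, the completions have accumulated to the point of being unsurprising, and $K$ alone is accepted as an explanation.

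> PROCEDURE *Explain*
> **Input:** a fault network, weights $q$, and the threshold $\tau$.
> **Output:** a list $\mathcal E_f$ and a number $\sigma_f$ for each node $f$.
>
> For each node $f$ in topological order:
>
> 1. Form a list $\mathcal E$.
>    - For the constant false it is empty, for the constant true it is $\{\emptyset\}$, and for a fault $i$ it is $\{\{i\}\}$.
>    - For $f=g\vee h$ it is $\mathcal E_g\cup\mathcal E_h$.
>    - For $f=g\wedge h$ it is $\{S\cup S':S\in\mathcal E_g,\ S'\in\mathcal E_h\}$.
>
>    Keep only the inclusion-minimal sets.
> 2. While some $K$ has $W(K)>1$, take an inclusion-maximal such $K$ and *merge*: replace all sets containing $K$ by $K$.
> 3. *Discard* every set $S$ with $q(S)<\tau$.
> 4. Let $\mathcal E_f=\mathcal E$ and $\sigma_f=\sum_{S\in\mathcal E}q(S)$.
>
> END *Explain*

Figure 1: *A forward pass in which small probabilities accumulate.*

**Theorem 1** *Explain performs at most $\tau^{-2}$ merges and $\tau^{-O(1)}$ arithmetic and set operations per node. Every final list has at most $1/\tau$ members and satisfies $W(K)\le1$ for all $K$. At an AND or OR node, every set that is ever listed has weight at least $\tau^2$.*

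**Proof.** After Step 2 we have $W(K)\le1$ for all $K$, and Step 3 preserves this. In particular the total weight $W(\emptyset)$ is at most one, so at most $1/\tau$ sets survive.

At an AND or OR node, Step 1 therefore produces at most $\tau^{-2}$ sets, each of weight at least $\tau^2$. A merge replaces at least two sets by a common subset, and keeps the list an antichain. Hence there are at most $\tau^{-2}$ merges.

A set of weight at least $\tau^2$ has at most $2t$ elements, and so at most $\tau^{-2}$ subsets. All candidates for $K$ can thus be examined. ∎

Soundness requires only upper bounds on the probabilities of joint faults.

**Definition 4 (Sparseness.)** *A random set $X$ of faults is $q$-*sparse *iff $\Pr[S\subseteq X]\le q(S)^{1+\gamma}$ whenever $S$ is a singleton or $q(S)\ge\tau^2$.*

**Theorem 2 (Soundness.)** *If $X$ is $q$-sparse, then $\Pr[f(X)]\le\sigma_f+\delta/4$ for every node $f$.*

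**Proof.** A discarded set $S$ lies in $X$ with probability at most $\tau^\gamma q(S)$. The sets discarded at one node have total weight at most one. So $X$ contains some discarded set with probability at most $s\tau^\gamma\le\delta/4$.

Suppose that it contains none. By induction in topological order, whenever $f(X)$ holds, $X$ contains a member of $\mathcal E_f$. Indeed, Step 1 follows the logic of the node, and Step 2 only replaces sets by subsets. Finally, $X$ contains a member of $\mathcal E_f$ with probability at most $\sigma_f$. ∎

### 3.1 Completeness

**Definition 5 (Richness.)** *Let $0<\sigma\le1$. A distribution $\nu$ on sets of weight at least $\tau^2$ is $\sigma$-*spread *iff*
$$\nu\{S:S\supseteq T\}\le q(T)/\sigma\quad\text{for every }T.$$
*A random set $Y$ is $q$-*rich *iff, for all such $\sigma$ and $\nu$, it contains a member of the support of $\nu$ with probability at least $\sigma-\eta$.*

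**Theorem 3 (Completeness.)** *If $Y$ is $q$-rich, then $\sigma_f\le\Pr[f(Y)]+\delta/2$ for every node $f$.*

**Proof.** Consider a merge at $K$. For each replaced set $S$, give $S\setminus K$ the probability $q(S\setminus K)/W(K)$. A nonempty $T$ disjoint from $K$ is then covered with probability
$$q(T)\,W(K\cup T)/W(K)\le q(T),$$
by the maximality of $K$. So this distribution is 1-spread. Call the merge *wrong* if $Y$ contains $K$ but none of the replaced sets. By richness, this has probability at most $\eta$.

Some merge is therefore wrong with probability at most $s\tau^{-2}\eta=\delta/4$. If none is wrong, induction shows that $f(Y)$ holds whenever $Y$ contains a member of $\mathcal E_f$.

We may assume $\sigma_f>0$. The distribution $q(S)/\sigma_f$ on $\mathcal E_f$ covers $T$ with probability $q(T)W(T)/\sigma_f$, so it is $\sigma_f$-spread. Thus $\sigma_f-\eta\le\Pr[f(Y)]+\delta/4$, and $\eta\le\delta/4$. ∎

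Together, Theorems 2 and 3 give a comparison that we use repeatedly:
$$X\text{ is }q\text{-sparse and }Y\text{ is }q\text{-rich}\quad\Longrightarrow\quad\Pr[f(X)]\le\Pr[f(Y)]+\delta. \tag{2}$$

We next show that independent faults at somewhat larger rates are rich.

**Lemma 1** *Let $\nu$ be $\sigma$-spread, let $h\ge8t$, and put $y_i=\min(1,hq_i)$. Suppose that $|\Pr[U\subseteq Y]-y(U)|\le\tau^8$ whenever $U$ is the union of one or two members of the support of $\nu$. Then $Y$ contains a member of the support with probability at least $\sigma/2$.*

**Proof.** Let $Z=\sum_S\nu(S)\mathbf 1[S\subseteq Y]/y(S)$. Since $y(S)\ge\tau^2$ and $\tau\le1/2$,
$$\mathbb EZ\ge\frac{63}{64},\qquad \mathbb EZ^2\le\sum_{S,S'}\frac{\nu(S)\nu(S')}{y(S\cap S')}+\frac1{16}.$$
From $1/y_i\le1+1/(hq_i)$ we get
$$\frac1{y(S\cap S')}\le\sum_{T\subseteq S\cap S'}\frac{h^{-|T|}}{q(T)}.$$
Sum over $S'$ first and use spreadness. The double sum is then at most $(1+1/h)^{2t}/\sigma\le e^{1/4}/\sigma$. Hence $\mathbb EZ^2\le1.36/\sigma$, and
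$$\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\sigma/2.\qquad∎$$

We also use the spread theorem of Frankston, Kahn, Narayanan and Park [9], which builds on [2]. It gives an absolute constant $C_1$ with the following property. Suppose that a distribution on sets of at most $w$ elements, $w\ge2$, covers each set $T$ with probability at most $q_0^{|T|}$. Then an independent sample with rate $C_1q_0\log w$ contains a member of the support with probability at least $1/2$.

**Lemma 2** *Let $\Lambda_0=C_2\log(2t)\log(1/\eta)$, where $C_2$ is a large enough absolute constant. Independent faults with rates $\Lambda_0q$ are $q$-rich.*

**Proof.** Let $\nu$ be $\sigma$-spread. Suppose first that $\sigma\le1/2$, and take eight independent samples with rates $8tq$. By Lemma 1, their union succeeds with probability at least $1-e^{-4\sigma}\ge\sigma$. Also $64t\le\Lambda_0$, because $\log(1/\eta)\ge2t$.

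If $\sigma>1/2$, then $\nu$ covers $T$ with probability at most $\prod_{i\in T}2q_i$. Choose $q_0\le\min_iq_i$. Split fault $i$ into $\lceil2q_i/q_0\rceil$ copies, and lift $\nu$ by picking a uniform copy of each element independently. The lifted distribution satisfies the hypothesis of the spread theorem with $w=2t$.

Projecting back, rates $3C_1\log(2t)\,q$ succeed with probability at least $1/2$. The union of $\lceil\log(1/\eta)\rceil$ such samples fails with probability at most $\eta$. ∎

**Theorem 4** *Let $f$ be a node of a fault network with at most $s$ nodes, let $p$ be a vector of probabilities, and let $\gamma>0$. With $O(s)\,(s/\delta)^{O(1/\gamma)}$ operations one can deterministically compute a number $U_f$ such that*
$$\Pr[f(X)]\;\le\;U_f\;\le\;P_{Lp^{1/(1+\gamma)}}(f)+\delta .$$
*The first inequality holds for every random fault set $X$ with $\Pr[S\subseteq X]\le p(S)$ for all $S$. Here $L=O(\ell\log\ell)$ and $\ell=(1+1/\gamma)\log(s/\delta)$.*

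**Proof.** Take $L=2\Lambda_0$. Replace fault $i$ by false if $p_i=0$, and by true if $p_i^{1/(1+\gamma)}>1/2$. This cannot decrease the left side, and it leaves the right side unchanged.

For the remaining faults, let $q_i$ be $p_i^{1/(1+\gamma)}$ rounded up to a power of two. Run *Explain* and return $U_f=\sigma_f+\delta/4$. The set $X$ is $q$-sparse, and $\Lambda_0q\le Lp^{1/(1+\gamma)}$. The claim follows from Theorems 1–3 and Lemma 2. ∎

For large $\gamma$ the exponent of $s$ approaches one. For small $\gamma$ the ranks are nearly preserved.

A logarithmic inflation of the rates cannot be avoided by any bound that is valid for dependent faults. Let $f$ say that each of $2^b$ disjoint blocks of $b$ faults contains a fault that occurs. If $X$ consists of one uniformly chosen fault from each block, it meets the hypothesis with $p_i=1/b$, and $f(X)$ always holds. Yet $P_{1/2}(f)\le1/e$, although the rates have been multiplied by $b/2=\Omega(\log s)$.

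### 3.2 Arbitrary Networks

Consider any Bayesian network with finite domains, and a real ε such that each table row has an entry of integer rank zero. Let $e_x$ be the largest total probability that a row of $x$ gives to values of positive integer rank.

*Predict* declares a value of $x$ plausible if it has rank zero in some row whose parent values are all plausible. For a set $X$ of nodes, let *Predict*$_X$ be the same pass, except that every value of each node in $X$ is declared plausible.

**Corollary 1** *For fixed $\gamma>0$, in time polynomial in the size $n$ and in $1/\delta$, one can deterministically compute a bound $U\ge P(x=\mathbf x)$ for each node $x$ and value $\mathbf x$. Let $Y$ contain each node $z$ independently with probability $\min(1,Le_z^{1/(1+\gamma)})$, where $L=O_\gamma(\log(n/\delta)\log\log(n/\delta))$. Then*
$$U\le\Pr[\textit{Predict}_Y\text{ finds }\mathbf x\text{ plausible}]+\delta.$$

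**Proof.** The statement "*Predict*$_X$ finds $\mathbf x$ plausible" is computed by a fault network of polynomial size, whose faults are the nodes of the given network.

Draw a world, and let $X$ be the set of nodes whose value has positive integer rank given their parents. The chain rule gives $\Pr[S\subseteq X]\le e(S)$. By induction in topological order, *Predict*$_X$ finds the actual value of every node plausible. Now apply Theorem 4. ∎

Up to the stated distortion, the only slack in this bound is the incompleteness of *Predict* itself.

## 4 Approximate Inference in Monotone Networks

In a monotone network, exceptions push in both directions: a cause may fail to act, and an effect may appear without a cause. To treat both, we construct a short list of scenarios and evaluate the network on each of them. *Explain* now enters only through the comparison (2).

### 4.1 A Polynomial List of Scenarios

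Assume $\gamma\le1/4$ and keep the parameters (1), so that $\log s\le t$ and $\log(1/\eta)\le3t$. Define three further parameters:

- $h$ is the power of two in $[8t,16t)$.
- $m$ is the least integer with $(3/4)^{m-1}\le\eta$.
- $\Lambda$ is the least power of two that is at least $\max(2mh,\Lambda_0)$.

Then $m=O(t)$ and $\Lambda=O(t^2)$.

We need two standard constructions.

- **Small-bias strings** [18]. From a seed of $O(\log(M/\xi))$ fair bits one can compute $M$ bits in time $\mathrm{poly}(M,\log(1/\xi))$. Every pattern on any $j$ of their positions has probability within $\xi$ of $2^{-j}$.
- **Expander walks** [1, 24]. For even $d$, there is a graph of constant degree on $\{0,1\}^d$, with neighbors computable in time $\mathrm{poly}(d)$, whose transition matrix is $A=(J+E)/2$. Here $J$ is the uniform transition matrix and $\|E\|\le1$. A walk with $m$ vertices and a uniform start uses $d+O(m)$ fair bits.

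If $B$ and $B'$ have density at most $1-u$, the $B\times B'$ block of $A$ has norm at most $1-u/2$. Consequently, for any sets $B_1,\dots,B_m$ of density at most $1-u$, the walk $(v_1,\dots,v_m)$ satisfies
$$\Pr[v_r\in B_r\text{ for all }r]\le(1-u/2)^{m-1}. \tag{3}$$

**Lemma 3** *Let at most $s$ faults have weights $q_i\le\Lambda^{-4}$ that are powers of two. From $O(t)$ fair bits one can compute, in time $\mathrm{poly}(s,t)$, a random set $G$ such that every node $f$ of every fault network with at most $s$ nodes satisfies*
$$P_{q^{1+\gamma}}(f)-\delta\;\le\;\Pr[f(G)]\;\le\;P_{\Lambda^2q^{1-\gamma}}(f)+\delta .$$

**Proof.** Faults with $q_i<\tau^8$ are never put into $G$. To each other fault, assign a separate field of $\log(1/y_i)$ bit positions, where $y_i=hq_i$. This uses $M\le8ts$ positions.

Take an expander walk $v_1,\dots,v_m$ on the seeds of small-bias strings of length $M$, with $\xi=\tau^8$. This gives $m$ strings. Independently, draw one small-bias string of length $mM$ with the same $\xi$, and call it the *mask*. Add the mask modulo two to the concatenation of the $m$ strings. (Combining generators in this way follows [15].)

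Let $G_r$ be the set of faults whose field in the $r$th masked string is all zero, and put $G=\bigcup_rG_r$. The construction uses $O(t)$ fair bits.

*Lower bound.* Fix the mask and a $\sigma$-spread $\nu$. The sets in its support contain none of the omitted faults. By Lemma 1, for each $r$, the seeds for which $G_r$ contains no member of the support have density at most $1-\sigma/2$. By (3), $G$ contains a member with probability at least
$$1-(1-\sigma/4)^{m-1}.$$
This expression is concave in $\sigma$, vanishes at zero, and is at least $1-\eta$ at one. It is therefore at least $\sigma-\eta$, and $G$ is $q$-rich. Independent faults with rates $q^{1+\gamma}$ are $q$-sparse, so (2) applies.

*Upper bound.* Put $q'=(\Lambda q)^{1/(1+\gamma)}$, whose coordinates are at most $1/2$. We claim that $G$ is $q'$-sparse.

Let $S$ be a nonempty set of the kind in Definition 4. We may assume that it has no omitted fault. Then $q(S)\ge\tau^8$. This is immediate for a singleton. Otherwise it follows from $q_i\ge(\Lambda q_i)^2$, since
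$$q(S)\ge q'(S)^{2(1+\gamma)}\ge\tau^8.$$
Now fix the walk, and take a union bound over the choices of an index $r$ for each element of $S$. The randomness of the mask gives
$$\Pr[S\subseteq G]\le m^{|S|}\big(y(S)+\tau^8\big)\le2(mh)^{|S|}q(S)\le\Lambda^{|S|}q(S)=q'(S)^{1+\gamma}.$$
This proves the claim. By Lemma 2, independent faults with rates $\Lambda_0q'$ are $q'$-rich. Since $\Lambda_0q'\le\Lambda^2q^{1-\gamma}$, a second use of (2) finishes the proof. ∎

For a rational vector $\theta$, let $Q_\theta(f)$ be the probability of $f$ when the roots are independent and root $i$ is true with odds $2^{\theta_i}$.

**Theorem 5** *Let $0<\gamma\le1/4$, $D=5\log\Lambda+2$, and $\Delta=\gamma|\theta|+D$. From $O(\log(s/\delta)/\gamma)$ fair bits one can compute a random assignment $G_\theta$ to the roots such that every node $f$ of every fault network with at most $s$ nodes satisfies*
$$Q_{\theta-\Delta}(f)-2\delta\;\le\;\Pr[f(G_\theta)]\;\le\;Q_{\theta+\Delta}(f)+2\delta .$$
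*Each assignment takes time polynomial in $s$, $t$, and the length of $\theta$.*

**Proof.** Put $q_i=2^{-\lceil|\theta_i|\rceil}\Lambda^{-4}$. Among the roots with $\theta_i\le0$, use Lemma 3 to choose the true ones. Among those with $\theta_i>0$, use an independent copy to choose the false ones.

The log-odds of the rate $q_i^{1+\gamma}$ are at least $-|\theta_i|-\Delta_i$. The rate $\Lambda^2q_i^{1-\gamma}$ is at most $1/2$, so its log-odds are at most
$$-(1-\gamma)|\theta_i|+1\le-|\theta_i|+\Delta_i.$$

With the second group fixed, $f$ is a node of a fault network on the first group. With the first group fixed, $\neg f$ is a node of a fault network of the same size on the negations of the second group, by De Morgan's laws.

We may therefore replace the two groups by independent roots, one group after the other. By Lemma 3, each replacement costs at most $\delta$ in either desired inequality. ∎

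### 4.2 Guaranteed Bounds

**Theorem 6** *Let $\mathcal N$ be a binary monotone network of size $n$, and let $\gamma,\delta\in(0,1/2]$. In deterministic time $(n/\delta)^{O(1/\gamma)}$ one can compute numbers $\mathrm{lo}(x)$ and $\mathrm{hi}(x)$ for every node $x$ such that*
$$P_{\mathcal N^-}(x=1)-\delta\le\mathrm{lo}(x)\le P_{\mathcal N}(x=1)\le\mathrm{hi}(x)\le P_{\mathcal N^+}(x=1)+\delta .$$
*The networks $\mathcal N^-$ and $\mathcal N^+$ are monotone, do not depend on $x$, and are $(\gamma,L)$-close to $\mathcal N$. Here $L=(\log(n/\delta)/\gamma)^{O(1)}$. All implied constants are absolute.*

**Proof.** *Encoding.* Give each node its own roots $z,a_1,\dots,a_n,b_1,\dots,b_n$. For an entry $c=P(x=1\mid\vec\pi(x))$ in $(0,1)$, let
$$j=\left\lfloor\log\frac1{\min(c,1-c)}\right\rfloor\in[1,n],$$
and define
$$E_c=z\wedge\bigvee_{i\ge j}a_i\quad\text{if }c\le\tfrac12,\qquad E_c=z\vee\bigwedge_{i\ge j}b_i\quad\text{if }c>\tfrac12 .$$
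Let $E_0$ be false and $E_1$ be true. Then $c\le c'$ implies $E_c\subseteq E_{c'}$.

Set $x$ to true iff $E_c$ holds for the entry $c$ selected by its parents. Write $c(u)$ for the entry selected when $u$ is the set of true parents. Monotonicity of the table gives
$$x=\bigvee_{u\subseteq\pi(x)}\Big(E_{c(u)}\wedge\bigwedge_{y\in u}y\Big).$$
These formulas form a fault network with $O(n^2)$ nodes.

For any log-odds $\phi$ on its roots, the original nodes are distributed according to a monotone Bayesian network $\mathcal N(\phi)$ on the original graph. Its entries are the probabilities of the events $E_c$.

Let $\theta$ be $0$ at $z$, $-i$ at $a_i$, and $i$ at $b_i$. We use Theorem 5 with parameters $\gamma/5$ and $\delta/4$, so that $\Delta=\gamma|\theta|/5+D\ge4$. Define $\mathcal N^\pm=\mathcal N(\theta\pm5\Delta)$.

*A shift by $\Delta$ dominates $\mathcal N$.* Under $\theta+\Delta$, all odds have been multiplied by at least 16. For $0<c\le1/2$,
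$$\Pr[E_c]\ge\tfrac{16}{17}\cdot\tfrac{16}{9}\,2^{-j}\ge c.$$
For $1/2<c<1$,
$$\Pr[\neg E_c]\le\sum_{i\ge j}2^{-i}/16=2^{-j-3}<1-c.$$
So each probability of the value 1 in the tables of $\mathcal N(\theta+\Delta)$ is at least the corresponding one in $\mathcal N$. The symmetric calculation gives the opposite inequality for $\theta-\Delta$. Coupling the networks node by node, with one shared uniform variable per node, yields
$$Q_{\theta-\Delta}(x)\le P_{\mathcal N}(x=1)\le Q_{\theta+\Delta}(x). \tag{4}$$

*The bounds.* At $\theta\pm3\Delta$, the shift in Theorem 5 is at most $\Delta+3\gamma\Delta/5\le2\Delta$. Enumerate all seeds and compute
$$\mathrm{hi}(x)=\Pr[x(G_{\theta+3\Delta})]+\delta/2,\qquad \mathrm{lo}(x)=\Pr[x(G_{\theta-3\Delta})]-\delta/2 .$$
This takes time $(n/\delta)^{O(1/\gamma)}$. Theorem 5 gives
$$Q_{\theta+\Delta}(x)\le\mathrm{hi}(x)\le Q_{\theta+5\Delta}(x)+\delta,$$
and symmetrically for $\mathrm{lo}(x)$. With (4), these are the required inequalities.

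*Closeness.* Put $\Gamma=2^{5D}$ and $L=8\Gamma^2=\Lambda^{O(1)}$. Let $0<c\le1/2$, and let $c'$ be the corresponding entry of $\mathcal N^+$ or $\mathcal N^-$.

Each value of $z$ has probability at least $1/(2\Gamma)$. The odds of $a_i$ lie between $2^{-(1+\gamma)i}/\Gamma$ and $\Gamma2^{-(1-\gamma)i}$. Since $c\le2^{-j}<2c$,
$$\frac{c^{1+\gamma}}{4\Gamma^2}\le c'\le\Gamma\sum_{i\ge j}2^{-(1-\gamma)i}\le8\Gamma c^{1-\gamma}.$$
The complementary entry also meets Definition 2, because $1-c\ge1/2$ and $1-c'\ge1/(2\Gamma)$. The case $c>1/2$ is symmetric, and the entries 0 and 1 do not change. ∎

The theorem applies directly to the test "$P(x)>\epsilon$", for which *Predict* was proposed as an estimator.

**Corollary 2** *There is an absolute constant $C$ with the following property. Fix $R\ge1$ and $\alpha\in(0,1)$. Let $\mathcal N$ be a binary monotone network of sufficiently large size $n$, whose nonzero entries have real rank at most $R$, and let*
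$$n^{-R}\le\epsilon\le(\log n)^{-C/\alpha}.$$
*Call a network a* neighbor *if it is monotone, has the same graph and the same zeros, and has real ranks within $\alpha$ of those of $\mathcal N$. Then a deterministic polynomial-time test either correctly decides whether $P(x=1)>\epsilon$ or abstains. It does not abstain if all neighbors give $P(x=1)\le\epsilon/2$, or if all give $P(x=1)\ge2\epsilon$.*

**Proof.** Apply Theorem 6 with $\gamma=\alpha/(2R)$ and $\delta=\epsilon/2$, and compare $\mathrm{lo}(x)$ and $\mathrm{hi}(x)$ with ε. For a suitable $C$ we have $L\le\epsilon^{-\alpha/2}$. Both $\mathcal N^-$ and $\mathcal N^+$ are then neighbors. ∎

## 5 The Price of More Precision

To *estimate* a Boolean circuit, which may contain negations, means to compute its acceptance probability on uniform inputs to within $1/6$. Williams [26] proved that if circuits with $k$ inputs and polynomial size can be estimated deterministically in time $2^k/k^{\omega(1)}$, then NEXP ⊄ P/poly.

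The problem $\mathrm{Gap}_\gamma$ is as follows. We are given a fault network with $s$ nodes, a node $f$, and a power of two $\epsilon\in[s^{-1},s^{-1/4}]$. We must distinguish
$$P_\epsilon(f)\ge3/4\qquad\text{from}\qquad P_{\epsilon^{1-\gamma}}(f)\le1/4 .$$
For each fixed $\gamma\in(0,1)$, Theorem 4 with parameters $\gamma/2$ and $\delta=1/4$ solves this in time $s^{O(1/\gamma)}$.

**Theorem 7** *The following statements about deterministic algorithms are equivalent, and each implies NEXP ⊄ P/poly.*

*(a) For every $c>0$ there is a rational $\gamma\in(0,\min(c,1))$ such that $\mathrm{Gap}_\gamma$ can be solved in time $O(s^{c/\gamma})$.*

*(b) For every $c>0$ there is a $\beta>0$ such that circuits with $k$ inputs and size at most $2^{\beta k}$ can be estimated in time $O(2^{ck})$.*

**Proof.** The consequence follows from (b) and [26].

*(b) implies (a).* Apply Theorem 5 with parameters $\gamma/4$ and $\delta=1/100$, and with $\theta_i=-(1-\gamma/2)\log(1/\epsilon)$. For large $s$, the rates at $\theta-\Delta$ are at least ε, and those at $\theta+\Delta$ are at most $\epsilon^{1-\gamma}$. Thus $\Pr[f(G_\theta)]$ is at least $0.73$ in the first case and at most $0.27$ in the second.

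The map from seeds to $f(G_\theta)$ is a circuit. After padding, it has $k=\lceil A\log s/\gamma\rceil$ inputs. For large $s$, its size and construction time are at most $s^A$, where $A$ is an absolute constant.

Given $c$, apply (b) with $c/A$. For small enough $\gamma$ we have $s^A\le2^{\beta k}$, and the total time is $O(s^{c/\gamma})$.

*(a) implies (b).* It suffices to distinguish circuits that accept with probability at least $2/3$ from those that accept with probability at most $1/3$. Indeed, to estimate a circuit we can compare the average of a constant number of independent runs with each multiple of $1/20$. This multiplies the number of inputs and the size by constants.

Let $c$ be small, take $\gamma$ from (a), and put $w=\lfloor1/(12\gamma)\rfloor$. Let the given circuit have $k$ inputs and size at most $2^{k/w}$, with $k$ large. Let $b$ be the least multiple of $w$ that is at least $2k/w$, and put $B=2^b$.

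A majority vote along an expander walk [24] reduces the error to $1/B$ using $k+O(b)$ inputs, with an absolute implied constant. Since $w$ is large, this is at most $wb$. We obtain a circuit $H$ with $wb$ inputs, error at most $1/B$, and size at most $B$.

Take $2w$ blocks of $B$ faults, and label the faults in each block by the strings of $b$ bits. For each set $I$ of $w$ blocks, build a fault network $H_I$ as follows.

- Divide the inputs of $H$ into $w$ groups of $b$ bits, one group for each block of $I$.
- Push all negations down to the inputs.
- Replace each literal by the OR of the faults in its block whose labels satisfy it.

If every block of $I$ has exactly one fault, $H_I$ equals the value of $H$ on their labels. This is a variant of Berkowitz's simulation of negations [4]. Let $g$ say that every block has a fault and that $H_I$ holds for all $I$. There are at most $4^w$ sets $I$.

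Put $\lambda=B^{-1/w}$ and $\epsilon=\lambda/B$.

Suppose that $H$ accepts with probability at least $1-1/B$. At rate ε, each block has exactly one fault with probability at least $\lambda/2$. Given that all blocks do, the labels are uniform and independent. Hence
$$P_\epsilon(g)\ge(\lambda/2)^{2w}(1-4^w/B)\ge\tfrac12\,4^{-w}B^{-2}. \tag{5}$$

Suppose instead that $H$ accepts with probability at most $1/B$. At rate $\epsilon^{1-\gamma}$, the expected number $\mu$ of faults in a block satisfies
$$\lambda\le\mu\le\lambda B^{2\gamma}\le B^{-5/(6w)}.$$
If $g$ holds, then all blocks have a fault, and one of two things happens.

- At least $w$ blocks have two or more faults. This case has probability at most $4^w\mu^{3w}$.
- Some $w$ blocks have exactly one fault each, and $H$ accepts their labels. This case has probability at most $4^w\mu^{2w}/B\le4^w\mu^{3w}$.

Therefore
$$P_{\epsilon^{1-\gamma}}(g)\le2\cdot4^wB^{-5/2}. \tag{6}$$

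Let $f$ be the OR of $4^{w+1}B^2$ disjoint copies of $g$. By (5), $P_\epsilon(f)\ge1-e^{-2}>3/4$ in the accepting case. By (6), $P_{\epsilon^{1-\gamma}}(f)\le8\cdot16^wB^{-1/2}\le1/4$ in the rejecting case.

For large $k$, the network has between $B^3$ and $B^4$ nodes, and $B^{-2}\le\epsilon\le B^{-1}$. So it is an instance of $\mathrm{Gap}_\gamma$. It is built in time $B^{O(1)}=2^{O(\gamma k)}$ and solved in time $O(B^{4c/\gamma})=2^{O(ck)}$. The constants in these exponents are absolute, and $\gamma<c$. Since $c$ is arbitrary, (b) follows. ∎

A polynomial algorithm as in Theorem 4, but inflating the rates only by $s^{o(1)}$, would satisfy (a). The same is true of an algorithm as in Theorem 6 that changes the entries only by factors $n^{o(1)}$.

Dropping monotonicity meets a stronger obstacle.

**Theorem 8** *Suppose that the bounds of Theorem 6, for $\gamma=1/2$ and $\delta=1/20$, could be computed in deterministic polynomial time for all binary networks, with $\mathcal N^\pm$ close but not necessarily monotone. Then P = BPP.*

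**Proof.** Given a circuit of size $r$, represent its gates by deterministic nodes. Represent each input as the parity of $r$ fresh roots with probability $1/2$.

In any close network, the deterministic nodes are unchanged, and each value of each root has probability at least $1/(4L)$. Each input then has bias at most $(1-1/(2L))^r=o(1/r)$, because $L$ is polylogarithmic in $r$.

So all close networks give the output node its original probability up to $o(1)$. For large $r$, the bounds estimate the circuit. ∎

## 6 Discussion

**OMPs and probabilities.** The kappa calculus judges an event by its least surprising explanation, and so it overlooks the number of explanations. *Explain* adds up their weights and merges them once they cease to be surprising. For a disjunction of $n$ faults, *Predict* is off by a factor of about $n$. For monotone networks of bounded rank, Corollary 2 keeps the distortion below any fixed fraction of a rank already when ε is inverse polylogarithmic in $n$.

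**Cycles and dependence.** Neither algorithm looks for a cutset. In *Explain*, a fault that reaches a node along several paths is counted once, because explanations are combined by union. Theorem 2 also shows which dependencies matter for an upper bound: only the probabilities of single faults and of sets of weight at least $\tau^2$ are used.

**Limitations.** The two-sided guarantee needs monotonicity, and it concerns prediction. Evidence on roots and actions that set nodes are covered, since they only replace tables by constants. Diagnostic evidence is not covered.

The bracket of Theorem 6 can be wide when the answer is sensitive to the permitted changes in the tables. In particular, it does not resolve the difference between moderate entries such as 0.5 and 0.7. Simulation does resolve such differences, but without certainty. We have not optimized the constants and make no claim about practical running times.

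**Open questions.** Theorem 7 accounts for the factor $p^{-\gamma}$. We do not know whether the polylogarithmic factor in Theorem 6 can be removed in polynomial time. Removing it would extend Corollary 2 to an ε that does not depend on the size of the network.

**Summary.** In monotone networks, giving up a small fraction of each rank, together with a polylogarithmic factor, buys deterministic prediction with guaranteed bounds in polynomial time. Theorem 7 shows that a substantially better exchange between precision and time would require a new derandomization of general circuits.
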